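\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Mean Field Games with state constraints and local coupling:\\ classical solutions in nonconvex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a first order Mean Field Game with state constraints the agents may pile up on the boundary, and the PDE system only holds in a generalized sense. We show that adding the local cost $\e\log m+am^\theta$, with $\e>0$ and $a\ge0$, yields solutions that are smooth, with positive density, up to the boundary at all intermediate times. The domain $\Omega\subset\R^n$ is smooth and bounded but need not be convex. The Hamiltonian is smooth, uniformly convex and asymptotically homogeneous of degree two. The initial distribution can be any probability measure if $a=0$ or $\theta<2/n$, and any density in $L^{1+\theta}$ otherwise. For $\e=0<a$ we prove that the density is bounded, locally in time. When $a=0$ and $\e\to0$, the classical solutions converge along subsequences to the pointwise solutions of Cannarsa, Capuani and Cardaliaguet.
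\end{abstract}

\section{Introduction}
Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small agents. For deterministic dynamics, the value function $u$ of an agent and the distribution $m$ of the population are formally related by
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu+H(x,Du)=f(m(t,x))+F(x,m(t)),\\
\partial_tm-\dv(mD_pH(x,Du))=0,\\
m(0)=m_0,\qquad u(T,x)=G(x,m(T)).
\end{cases}
\end{equation}
Here $F$ and $G$ are nonlocal couplings, while $f$ is the cost of standing in a crowded place. We are interested in agents who must remain in the closure of a bounded domain $\Omega\subset\R^n$. Such constraints are central in heterogeneous agent models \cite{AHLLM} and in crowd motion, where obstacles make $\Omega$ nonconvex.

For $f=0$, Cannarsa and Capuani \cite{CC} constructed equilibria as measures on curves, and called the corresponding pairs $(u,m)$ mild solutions. Cannarsa, Capuani and Cardaliaguet \cite{CCC1,CCC2} then proved that $u$ is semiconcave with a fractional modulus and that $m$ is transported by a continuous vector field $\cV$. In that theory $m(t)$ can charge $\partial\Omega$ and $u$ is not $C^1$. At the boundary points occupied by agents, $\cV$ is computed from the element of the superdifferential of $u$ which makes the velocity tangent to $\partial\Omega$. This is a generalized form of the condition
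\begin{equation}\label{neu}
D_pH(x,Du)\cdot\nu=0\qquad\text{on }(0,T)\times\partial\Omega,
\end{equation}
where $\nu$ is the outward normal. It is natural to ask whether a local cost, however small, turns \eqref{mfg}--\eqref{neu} into a problem with classical solutions, for initial measures and domains as general as those of \cite{CCC2}, and whether the solutions of \cite{CCC2} are recovered when this cost is removed.

Weak solutions of first order systems with local coupling are well understood, see \cite{CG,BCS,GU}. The study of classical solutions goes back to Lions \cite{Lions}, who observed that eliminating $m$ gives a quasilinear elliptic equation in $(t,x)$ for $u$. His approach was developed by Mu\~noz \cite{M} on the torus, by Porretta \cite{P} in convex domains, and by Bocchi and Porretta \cite{BP} on closed manifolds. The classical solutions in these works require regular, strictly positive data. For rough data, bounds on the density in convex domains are due to Lavenant and Santambrogio \cite{LS} and to Porretta \cite{P}. In dimension one, Cardaliaguet, Mu\~noz and Porretta \cite{CMP} obtained smooth positive solutions from compactly supported data when $f=\log$. To our knowledge, neither classical solvability nor boundedness of the density was known in nonconvex domains. For $n\ge2$, smoothness starting from a general measure appears to be new even in convex ones.

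In this paper $\Omega$ is any bounded connected open set with smooth boundary, $H$ is smooth, uniformly convex and asymptotically homogeneous of degree two (Subsection \ref{ss.ass}), and
\begin{equation}\label{f}
f(m)=\e\log m+am^\theta,\qquad 0\le\e\le1,\quad a\ge0,\quad\theta>0,\quad\e+a>0 .
\end{equation}
The coupling $F$ is given by a smooth kernel and $G$ is continuous. Our main result (Theorem \ref{t.mfg}) is that, for $\e>0$, problem \eqref{mfg}--\eqref{neu} has a solution with
\[
u,\ m\in C^\infty\big((0,T)\times\Ob\big),\qquad m>0\ \text{ in }(0,T)\times\Ob .
\]
The measure $m_0$ is arbitrary if $a=0$ or $\theta<2/n$; it may for instance be a Dirac mass on the boundary. In the other cases $m_0\in L^{1+\theta}(\Omega)$ is enough. No regularity is claimed at $t=0$ or $t=T$, and the terminal condition holds in the relaxed sense which is customary for local couplings. For $\e=0$ we show that $m^\theta\le C\min\{t,T-t\}^{-2}$. Both facts come from a regularity theorem for minimizers with fixed endpoints (Theorem \ref{t.min}), which also covers the planning problem. Finally, let $a=0$, let $G$ be given by a smooth kernel too, and let $\e\to0$. Then, along subsequences, the classical solutions $(u_\e,m_\e)$ converge to a mild solution, and
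\[
\int_0^T\!\!\int_\Omega|D_pH(x,Du_\e)+\cV|^2\,m_\e\,dx\,dt\longrightarrow0
\]
(Theorem \ref{t.lim}). Thus the boundary velocity found in \cite{CCC2} is a limit of classical feedbacks.

Two difficulties have to be overcome. The first one is geometric: on the concave part of $\partial\Omega$, the normal derivative of $f(m)$ has the wrong sign for the maximum principle and is quadratic in $Du$. We compensate for it with a corrector that is supported near the boundary and on nearly tangential velocities. This bounds $m$ before anything is known about $Du$. The second difficulty is to bound $m$ from below with no information at $t=0$ or $t=T$. The term $u^2$ which Lions adds in Bernstein's method loses its effect where $u$ is almost constant along trajectories, and we replace it with a pair of exponential barriers that move in time. The elliptic formulation and the use of convex functions of $u$ are taken from \cite{Lions,M,P}. Identity \eqref{Lf} is a pointwise form of the displacement convexity used in \cite{LS,GS,P}, and bounds similar to Lemma \ref{l.osc} appear in \cite{P,BP}.

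Section 2 contains the assumptions and the variational framework. In Section 3 we prove the local estimates and the regularity of minimizers. Section 4 deals with the MFG system and with the limit $\e\to0$. The Appendix is devoted to an auxiliary time-periodic problem.

\section{Preliminaries}
From now on $\Omega\subset\R^n$ is bounded, open and connected, with $C^\infty$ boundary. We fix $d\in C^\infty(\Ob)$, positive in $\Omega$ and equal to the distance from $\partial\Omega$ near $\partial\Omega$. The set $\cP(\Ob)$ of Borel probability measures on $\Ob$ carries the Kantorovich--Rubinstein distance $d_1$. Absolutely continuous measures are identified with their densities. We write
\[
\rho(t)=\min\{t,T-t,1\}.
\]
The letters $c$ and $C$ stand for positive constants that may change from line to line.

\subsection{The Hamiltonian}\label{ss.ass}
A smooth function $S$ of $(x,p)$ is said to be \emph{of order $j$} if
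\[
|D_x^kD_p^lS(x,p)|\le C(1+|p|)^{j-l}\qquad\text{whenever }k+l\le2 .
\]
We assume that $H\in C^\infty(\R^n\times\R^n)$ satisfies the following conditions.
\begin{enumerate}
\item[(H1)] $D^2_{pp}H\ge cI$, the functions $H$ and $D_xH$ are of order $2$, and $D_pH$ is of order $1$.
\item[(H2)] $R(x,p):=p\cdot D_pH(x,p)-2H(x,p)$ is of order $1$.
\end{enumerate}
They hold for every uniformly convex quadratic polynomial in $p$ whose coefficients are smooth and bounded together with their derivatives. The Lagrangian $L(x,v)=\sup_p\{-p\cdot v-H(x,p)\}$ is smooth, uniformly convex in $v$, and has quadratic growth.

\subsection{The variational problem}
A pair $(\mu,v)$ is \emph{admissible} on $[s,t]$ if $\mu\in C([s,t];\cP(\Ob))$, $v\in L^2(d\mu\,dt;\R^n)$, and $\partial_t\mu+\dv(v\mu)=0$ in the sense of distributions in $(s,t)\times\R^n$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, $\mu$ is then the flow of marginals of a probability measure on integral curves of $v$, and these curves stay in $\Ob$.

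Let $\Phi$ be the primitive of $f$ with $\Phi(0)=0$. Given a continuous potential $V(t,x)$, the \emph{action} is
\[
\cA_{s,t}(\mu,v)=\int_s^t\!\!\int_{\Ob}\big(L(x,v)+V\big)\,d\mu\,dt'+\int_s^t\!\!\int_\Omega\Phi(\mu)\,dx\,dt' ,
\]
with the value $+\infty$ unless $\mu(t')$ is absolutely continuous for a.e.\ $t'$. We shall use some standard facts (see \cite{AGS,BCS}). The action is convex in $(\mu,v\mu)$. It is lower semicontinuous, with compact sublevel sets, for the uniform convergence of $\mu$ and the weak convergence of $v\mu$. Since $\Phi$ and $L(x,\cdot)$ are strictly convex, it has at most one minimizer of finite action on a convex set, also after adding a linear term.

There is $r_0>0$ such that $x+r(Dd(x)+z)\in\Ob$ for $x\in\Ob$, $0\le r\le r_0$ and $|z|\le1/2$. Let $\gamma$ be a random curve in $\Ob$ with finite mean kinetic energy. Let $z$ be an independent random vector with a fixed smooth density supported in $\{|z|\le1/2\}$, and let $r(\cdot)$ be an $H^1$ function with values in $[0,r_0]$. We call
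\begin{equation}\label{spread}
\gamma_z(t)=\gamma(t)+r(t)\big(Dd(\gamma(t))+z\big)
\end{equation}
the \emph{spreading of $\gamma$ with radius $r(\cdot)$}. When $r(t)>0$, the law of $\gamma_z(t)$ has density at most $Cr(t)^{-n}$. These laws, together with the conditional mean velocity, form an admissible pair. By Jensen's inequality, the integral of $L$ for this pair does not exceed the mean of $\int L(\gamma_z,\gamma_z')\,dt$.

\begin{remark}\label{r.fin}
If $a=0$ or $\theta<2/n$, any two elements of $\cP(\Ob)$ are joined by a pair with finite action. Indeed, join them by uniformly Lipschitz random curves and spread with radius $r_0\rho(t)^\varsigma$. Here $\varsigma=1$ if $a=0$, and $1/2<\varsigma<1/(n\theta)$ otherwise.
\end{remark}

\subsection{The elliptic equation}
The optimality system for the action, on a time interval $I$, is
\begin{equation}\label{sys}
\begin{cases}
-\partial_tu+H(x,Du)=f(m)+V&\text{in }I\times\Omega,\\
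\partial_tm+\dv(mb)=0,\quad b:=-D_pH(x,Du)&\text{in }I\times\Omega,\\
b\cdot\nu=0&\text{on }I\times\partial\Omega,
\end{cases}
\qquad\int_\Omega m\,dx=1 .
\end{equation}
By a \emph{smooth solution} we mean that $u,m\in C^\infty(I\times\Ob)$ and $m>0$. In this case, every admissible pair on $[s,t]\subset I$ satisfies
\begin{equation}\label{ver}
\int u(s)\,d\mu(s)-\int u(t)\,d\mu(t)\le\int_s^t\!\!\int\big(L(x,v)+V+f(m)\big)\,d\mu\le\cA_{s,t}(\mu,v)+\int_s^t\!\!\int_\Omega\big(mf(m)-\Phi(m)\big),
\end{equation}
by the definition of $L$ and the convexity of $\Phi$. Both inequalities are equalities for $(\mu,v)=(m,b)$.

If $\e>0$, then $f:(0,\infty)\to\R$ is a diffeomorphism. Substituting $m=f^{-1}(-\partial_tu+H-V)$ in the continuity equation, we get a quasilinear equation in divergence form for $u$, with the conormal boundary condition. Its linearization has the quadratic form
\begin{equation}\label{form}
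(\xi_0,\xi)\longmapsto\frac{(\xi_0+b\cdot\xi)^2}{f'(m)}+m\,D^2_{pp}H\,\xi\cdot\xi ,
\end{equation}
which is uniformly elliptic as long as $\partial_tu$, $Du$ and $V$ are bounded. Hence the De Giorgi and Schauder theories for conormal problems apply (see \cite[Chapters 4 and 10]{LU} and \cite{Lie}). We use them in the following form.

\begin{proposition}\label{p.reg}
Let $\e>0$ and let $J$ be a compact subinterval of the open interval $I$.
\begin{enumerate}
\item[(i)] If $(u,m)$ is a smooth solution of \eqref{sys} and $|\partial_tu|+|Du|+\|V\|_{W^{1,\infty}}\le C_1$, then $(\partial_tu,Du)$ is bounded in $C^{\alpha}(J\times\Ob)$. The bound and $\alpha\in(0,1)$ depend only on $C_1$, $I$, $J$, $\Omega$, $f$ and the constants in (H1).
\item[(ii)] If $u\in C^{1,\alpha}(I\times\Ob)$ is a weak solution and $V\in C^{j,\alpha}(I\times\Ob)$ with $j\ge1$, then $u\in C^{j+1,\alpha}(J\times\Ob)$, with a corresponding estimate.
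\end{enumerate}
\end{proposition}

\section{Local estimates and regularity of minimizers}
In this section the potential satisfies the following condition, for some constants $K,\ell\ge0$.
\begin{enumerate}
\item[(V)] $V\in C([0,T]\times\R^n)$ and $\|V(t,\cdot)\|_{C^2}\le K$ for all $t$. Moreover, $V$ and $DV$ are locally Lipschitz in $t\in(0,T)$, with $|\partial_tV|+|\partial_tDV|\le\ell_t:=\ell\rho(t)^{-2}$.
\end{enumerate}
By the \emph{data} we mean $\Omega$, $T$, $a$, $\theta$, $K$ and the constants in (H1) and (H2). Notice that $\e$ and $\ell$ are not among them.

\begin{theorem}\label{t.est}
Let $\e>0$, assume (V), and let $(u,m)$ be a smooth solution of \eqref{sys} on $[0,T]$ with $\cA_{0,T}(m,b)\le K$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on the data, such that for all $t\in(0,T)$
\begin{equation}\label{est1}
\max_{\Ob}f(m(t,\cdot))\le\frac{C(1+\ell)}{\rho(t)^2},\qquad\int_\Omega|b|^2m(t)\,dx\le\frac{C(1+\ell)}{\rho(t)^2}.
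\end{equation}
\item[(ii)] For every compact interval $J\subset(0,T)$ there is a constant $C$, depending only on the data, $\e$, $\ell$ and $J$, such that
\[
|\partial_tu|+|Du|+|\log m|\le C\qquad\text{in }J\times\Ob .
\]
\end{enumerate}
\end{theorem}

These estimates do not involve $m(0)$ or $m(T)$. We can therefore transfer them to minimizers through time-periodic problems, and never have to deal with the edges of the cylinder $(0,T)\times\Omega$. The next lemma is deduced from Theorem \ref{t.est} in the Appendix. For $a=0$, the problem it solves is a time-dependent, constrained version of the one studied by Evans \cite{E}.

\begin{lemma}\label{l.per}
Let $\e>0$ and let $V$ be smooth and $2T$-periodic in $t$. Then the minimizer of $\cA_{0,2T}$ among admissible pairs with $\mu(0)=\mu(2T)$ is the pair $(m,b)$ given by a smooth solution of \eqref{sys} on $\R$.
\end{lemma}

\begin{theorem}\label{t.min}
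Let $f$ be as in \eqref{f} and assume (V). Let $(m,b)$ minimize $\cA_{0,T}$ among the admissible pairs with the same endpoints $m(0),m(T)\in\cP(\Ob)$, and suppose that $\cA_{0,T}(m,b)\le K$.
\begin{enumerate}
\item[(i)] For $0<s<t<T$, the measure $m(t)$ has a bounded density and, with $C$ depending only on the data,
\[
f(m(t,\cdot))\le\frac{C(1+\ell)}{\rho(t)^{2}},\qquad d_1(m(s),m(t))\le C(1+\ell)^{1/2}\int_s^t\frac{dt'}{\rho(t')} .
\]
\item[(ii)] If $\e>0$, then $m$ is positive and locally H\"older continuous in $(0,T)\times\Ob$. There is a function $u$, with locally H\"older continuous first derivatives in $(0,T)\times\Ob$, such that \eqref{sys} holds, the last two lines in the weak sense. If $V$ is smooth in $(0,T)\times\Ob$, then $(u,m)$ is a smooth solution on $(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $m$ and $V$ to even $2T$-periodic functions of $t$. On $[T,2T]$, let $b$ be the velocity of least action among those that are admissible for the extended curve $m$. This action is finite, as one sees by reversing time. By mollification we find smooth periodic potentials $V_k\to V$ uniformly, which satisfy (V) with constants $K$ and $C(K+\ell)$. Set $\e_k=\e$ if $\e>0$ and $\e_k=1/k$ otherwise, and let $\cA^k$ be the action on $[0,2T]$ associated with $\e_k$ and $V_k$.

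Let $(\psi_j)$ be a uniformly dense sequence in $C_c^\infty((T,2T)\times\R^n)$, and let $(m_k,b_k)$ minimize
\[
\cA^k(\mu,v)+k\sum_{j\le k}\Big(\int_T^{2T}\!\!\int\psi_j\,d(\mu-m)\,dt\Big)^2
\]
among periodic pairs. Since $\cA^k$ is convex, $(m_k,b_k)$ is still a minimizer when the penalty is replaced by its linearization at $m_k$. This amounts to adding to $V_k$ a finite combination of the $\psi_j$, which vanishes on $[0,T]$. By Lemma \ref{l.per}, on $[0,T]$ the pair $(m_k,b_k)$ comes from a smooth solution $(u_k,m_k)$ of \eqref{sys} with parameter $\e_k$ and potential $V_k$.

The minimum value is at most $\cA^k(m,b)$, which tends to $\cA_{0,2T}(m,b)$. Hence a subsequence converges to a pair $(\tilde m,\tilde b)$ such that $\tilde m=m$ on $[T,2T]$ and $\cA_{0,2T}(\tilde m,\tilde b)\le\cA_{0,2T}(m,b)$. By the choice of $b$ on $[T,2T]$ we get $\cA_{0,T}(\tilde m,\tilde b)\le\cA_{0,T}(m,b)$. The endpoints being the same, the two pairs coincide on $[0,T]$.

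The actions of $(m_k,b_k)$ on $[0,T]$ are bounded in terms of the data for large $k$, so that Theorem \ref{t.est} applies. Assertion (i) follows from \eqref{est1} as $k\to\infty$; if $\e=0$, note that $\e_k\log m_k\ge0$ where $m_k\ge1$. If $\e>0$, Theorem \ref{t.est}(ii) and Proposition \ref{p.reg}(i) show that, up to additive constants, a subsequence of $(u_k)$ converges in $C^1_{\rm loc}((0,T)\times\Ob)$, with local H\"older bounds on the derivatives. Together with Proposition \ref{p.reg}(ii), this gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t.est}}
In this subsection $f$ stands for the function $f(m(t,x))$, and functions of $(x,p)$ are evaluated at $(x,Du(t,x))$. Unless otherwise stated, constants depend only on the data. The bound on the action gives
\begin{equation}\label{act}
\int_0^T\!\!\int_\Omega\big(|b|^2m+f_+\big)\,dx\,dt\le C .
\end{equation}
We begin with the oscillation of $u$.

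\begin{lemma}\label{l.osc}
Let $0<\tau\le1$ and $M\ge1$. Suppose that $[t_0-2\tau,t_0+2\tau]\subset[0,T]$ and that $f\le2M$ for $|t-t_0|\le2\tau$. Then, for every $r\in(0,r_0]$, the oscillation of $u$ on $[t_0-\tau,t_0+\tau]\times\Ob$ is at most
\[
C\big(\tau^{-1}+r\sqrt M+r^{-n}\big).
\]
\end{lemma}

\begin{proof}
Let $x,x'\in\Ob$ and let $s,t\in[t_0-2\tau,t_0+2\tau]$ with $t-s\ge\tau$. Join $x$ to $x'$ on $[s,t]$ by a curve in $\Ob$ with speed at most $C/\tau$, and spread it with radius $\min\{r,\sqrt M(t'-s),\sqrt M(t-t')\}$. The radius is less than $r$ during a time at most $2r/\sqrt M$. There we use $f\le2M$, and elsewhere we use \eqref{act}. The first inequality in \eqref{ver} then yields
\[
u(s,x)-u(t,x')\le\omega:=C\big(\tau^{-1}+r\sqrt M+r^{-n}\big).
\]
Setting $\bar u(t)=\int_\Omega um\,dx$, we deduce that $\bar u(t_0-2\tau)-\omega\le u\le\bar u(t_0+2\tau)+\omega$ for $|t-t_0|\le\tau$. It remains to observe that $\bar u'=-\int_\Omega(L(x,b)+V+f)m\,dx\le C$.
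\end{proof}

Let $A=D^2_{pp}H$, and let $E=H+C_0$, where $C_0$ is so large that $E\ge1$. Then $E$ is comparable to $1+|Du|^2$. We put
\[
\chi=mf'(m)=\e+a\theta m^\theta,\qquad\beta=\frac{d\chi}{df}=\frac{a\theta^2m^\theta}{\chi}\in[0,\theta].
\]
A dot denotes the derivative along trajectories, $\dot w=\partial_tw+b\cdot Dw$. Define
\begin{gather*}
\cL w=\ddot w+\chi\dv(A\,Dw)+A\,Df\cdot Dw,\qquad Bw=A\nu\cdot Dw,\\
\Gamma(w_1,w_2)=\dot w_1\dot w_2+\chi A\,Dw_1\cdot Dw_2,\qquad\Gamma(w)=\Gamma(w,w).
\end{gather*}
For a smooth function $\phi$ of several variables one has
\begin{equation}\label{chain}
\cL\,\phi(w_1,\dots,w_k)=\sum_i\phi_i\,\cL w_i+\sum_{i,j}\phi_{ij}\,\Gamma(w_i,w_j).
\end{equation}
Suppose that $w$ has a local maximum at $(t,x)\in(0,T)\times\Ob$. If $x\in\partial\Omega$, then $Bw\ge0$ there. If $x\in\Omega$, then $\dot w=0$ and $\cL w\le0$.

Write $u_k=\partial_{x_k}u$ and $P=(\dot u_1,\dots,\dot u_n)$. All error terms will be measured by
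\[
Q=|P|+E+\sqrt\chi\,\big(|D^2u|+\sqrt E\big),\qquad W=\sqrt{E+\chi}.
\]
Observe that
\begin{equation}\label{QW}
\sqrt E\,W\le Q,\qquad cQ^2-CEW^2\le\sum_k\Gamma(u_k)\le CQ^2,\qquad\Gamma(x_k)\le CW^2 .
\end{equation}

\begin{lemma}\label{l.id}
Let $w_0=E-f$, and let $S(x,p)$ be of order $j$. With constants that may also depend on $S$ in (b), the following estimates hold.
\begin{enumerate}
\item[(a)] $\cL f\ge cQ^2-CEW^2$.
\item[(b)] $|\cL d|\le CWQ/\sqrt E$, $\ \Gamma(S)\le CE^{j-1}Q^2$, and
\[
\Big|\cL S-\sum_{k,l}S_{p_kp_l}\Gamma(u_k,u_l)\Big|\le CE^{\frac{j-1}2}\Big(WQ+\frac{\beta Q^2}{\sqrt\chi}+\ell_t\Big).
\]
In particular, $|\cL S|\le CE^{\frac{j-2}2}Q^2+CE^{\frac{j-1}2}\big(\beta Q^2/\sqrt\chi+\ell_t\big)$.
\item[(c)] $|\dot w_0|\le CWQ$ and $|\cL w_0|\le C\big(\beta WQ^2/\sqrt\chi+WQ/\sqrt E+\sqrt E\,\ell_t\big)$.
\item[(d)] $-\dot u\ge f+E-C\sqrt E$ and $|\cL u+2\dot w_0|\le C\big((1+\sqrt\chi)Q+\ell_t\big)$.
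\item[(e)] On $(0,T)\times\partial\Omega$ one has $|BE|+|Bf|\le CE$, $\ |Bu|+|Bw_0|\le C$ and $Bd\le-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The continuity equation and the derivatives of the Hamilton--Jacobi equation read
\begin{equation}\label{basic}
\dot f=-\chi\dv b,\qquad P=D_xH-Df-DV,\qquad\partial_tf=-(\partial_tu)^{\textstyle\cdot}-\partial_tV .
\end{equation}
Moreover, $Db=-AD^2u-D^2_{px}H$ and $\dot b=A\,Df+\Xi$, where $\Xi=A(DV-D_xH)-D^2_{px}H\,b$. By (H1),
\begin{gather*}
|Df|+|\dot b|+\sqrt\chi\,|Db|\le CQ,\qquad|\dot f|\le C\sqrt\chi\,Q,\\
\chi|DA|\le C\sqrt{\chi/E}\;Q,\qquad|\dv\Xi|\le C\big(E+\sqrt E\,|D^2u|\big).
\end{gather*}

(a) We have $\dot\chi=-\beta\chi\dv b$ and $(\dv b)^{\textstyle\cdot}=\dv\dot b-\tr(Db\,Db)$. Differentiating the first identity in \eqref{basic}, we find
\begin{equation}\label{Lf}
\cL f=\beta\chi(\dv b)^2+\chi\tr(Db\,Db)+A\,Df\cdot Df-\chi\dv\Xi .
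\end{equation}
Now $\beta\ge0$, $\tr(Db\,Db)\ge c|D^2u|^2-CE$ and $A\,Df\cdot Df\ge c|P|^2-CE^2$. Young's inequality gives (a).

(b) Let $\partial$ be a derivative in $t$ or $x$. Applying it to $(\log m)^{\textstyle\cdot}+\dv b=0$ and using $\partial\log m=\partial f/\chi$, we obtain
\[
(\partial f)^{\textstyle\cdot}+\beta(\dv b)\,\partial f+Df\cdot\partial b+\chi\dv\partial b=0 .
\]
In view of \eqref{basic}, this means that
\begin{align}
\cL u_k&=(H_{x_k}-V_{x_k})^{\textstyle\cdot}+\beta(\dv b)\,\partial_{x_k}f-Df\cdot D_pH_{x_k}-\chi\dv(D_pH_{x_k}),\notag\\
\cL\,\partial_tu&=\beta(\dv b)\,\partial_tf-(\partial_tV)^{\textstyle\cdot}.\label{Lut}
\end{align}
Hence $|\cL u_k|\le C(WQ+\beta Q^2/\sqrt\chi+\ell_t)$. From the definition of $\cL$ we also get $|\cL x_k|\le CWQ/\sqrt E$. All the assertions in (b) now follow from \eqref{chain} and \eqref{QW}.

(c) The first bound follows from those on $\Gamma(E)$ and $\dot f$. Since $w_0=\partial_tu+V+C_0$, the last term in \eqref{Lut} cancels and
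\[
\cL w_0=\beta(\dv b)\,\partial_tf+(b\cdot DV)^{\textstyle\cdot}+\chi\dv(A\,DV)+A\,Df\cdot DV .
\]
We conclude because $|\partial_tf|=|\dot f-b\cdot Df|\le CWQ$.

(d) We have $\dot u=-(f+V+H+R)$, which gives the first bound. Next, $A\,Du=-b+D_pR$, and
\[
-\chi\dv b-b\cdot Df=\partial_tf=-\dot w_0+b\cdot DV .
\]
Since $\dot H=\dot w_0+\dot f$, it follows that
\[
\cL u=-2\dot w_0-2\dot f-\partial_tV-\dot R+\chi\dv(D_pR)+Df\cdot D_pR ,
\]
and (H2) yields the second bound.

(e) Differentiating $b\cdot\nu=0$ in time gives $B\,\partial_tu=0$, so that $Bw_0=BV$. Differentiating it along the tangent vector $b$ gives $|A\nu\cdot D^2u\,b|\le CE$. This bounds $BE=A\nu\cdot(D_xH-D^2u\,b)$, and hence $Bf=BE-Bw_0$. Finally, $Bu=\nu\cdot D_pR$ and $Bd=-A\nu\cdot\nu$.
\end{proof}

By (e) we can fix $N\ge1$, depending only on the data, such that on $(0,T)\times\partial\Omega$
\begin{equation}\label{N}
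B(f+NdE)+|B\sqrt E|<0,\quad B(\pm u+Nd)<0,\quad B(w_0+Nd)<0,\quad B(e^{Nd}E)<0 .
\end{equation}
By (d), every function of the form $y=u+Nd+\text{const}$ satisfies
\begin{equation}\label{ydot}
-\dot y\ge f+\tfrac12E-C .
\end{equation}
The term $NdE$ corrects the sign of $Bf$, but it is not known to be bounded. The next lemma shows how to truncate it.

\begin{lemma}\label{l.key}
For every $\Lambda\ge1$ there are $\delta\in(0,1)$ and $C_\Lambda$, depending only on $\Lambda$ and the data, such that for each $M\ge1$ one can find a smooth function $\Theta$, with $0\le\Theta\le M/8$, which has the following property.

Let $I\subset(0,T)$ be an open interval, $\kappa\in C^2(I)$, $\sigma\ge1$ and $\iota\in\{0,1\}$. Let $y=u+Nd+{\rm const}$ satisfy $0\le y\le U$ in $I\times\Ob$. If
\[
Z=f+\iota\delta\sqrt E+\Theta+\frac\sigma2y^2-\kappa(t)
\]
attains its maximum over $I\times\Ob$ at a point where
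\begin{equation}\label{str}
\chi\le\Lambda M\qquad\text{and}\qquad\beta^2M\le\Lambda\chi ,
\end{equation}
then at that point
\begin{equation}\label{key}
\sigma\dot y^2\le C_\Lambda\Big[(E+M)^2+\sigma^2U^2(E+M)+\big(\sqrt M+\sigma U\big)\ell_t\Big]+\kappa'' .
\end{equation}
\end{lemma}

\begin{proof}
Here constants may depend on $\Lambda$, but not on $\delta$ or $M$. Fix $\varphi\in C_c^\infty((-1,1))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. For $\delta\le1/(8N)$ set
\[
\widehat E=E+M,\qquad h=\frac{\delta M}{\widehat E},\qquad z=\dot d=-D_pH\cdot Dd,\qquad\Theta=NdE\,\varphi\Big(\frac dh\Big)\varphi\Big(\frac z{\sqrt M}\Big).
\]
Then $0\le\Theta\le N\delta M\le M/8$. Both $d$ and $z$ vanish on $\partial\Omega$, so $\Theta=NdE$ near $\partial\Omega$. By \eqref{N} we have $BZ<0$, and the maximum point lies in $I\times\Omega$.

Regard $\Theta$ as a function of the three variables $(d,E,z)$. Direct differentiation gives
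\[
|\Theta_d|\le CE,\quad|\Theta_E|\le Ch,\quad|\Theta_z|\le C\delta\sqrt M,\quad|D^2\Theta\,\xi\cdot\xi|\le C\delta M\Big(\frac{\xi_1^2}{h^2}+\frac{\xi_2^2}{\widehat E^2}+\frac{\xi_3^2}M\Big).
\]
On the support of $\Theta$ we have $z^2\le M$, hence $\Gamma(d)\le CM$ by \eqref{str}. Where $\Theta_z\ne0$ we have $M\le4z^2\le CE$. Also, $h\le\delta$, $h\sqrt E\le\delta\sqrt M$, $W^2\le C\widehat E$ and $\beta\sqrt{M/\chi}\le C$. The function $E$ is of order $2$, while $z$ and $\sqrt E$ are of order $1$. Therefore Lemma \ref{l.id}(b) gives, at the maximum point,
\begin{gather*}
|\Theta_d\,\cL d|\le C\widehat EQ,\qquad|\Theta_E\,\cL E|+|\Theta_z\,\cL z|+\delta|\cL\sqrt E|\le C\delta Q^2+C\sqrt M\,\ell_t .
\end{gather*}
The second order terms in the expansion \eqref{chain} of $\cL\Theta$ vanish outside the support of $\Theta$. On the support they are bounded by
\[
C\delta M\Big(\frac{\Gamma(d)}{h^2}+\frac{\Gamma(E)}{\widehat E^2}+\frac{\Gamma(z)}M\Big)\le\frac C\delta\widehat E^2+C\delta Q^2 .
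\]
We combine these estimates with Lemma \ref{l.id}(a) and fix $\delta$ small enough, to obtain
\[
\cL\big(f+\iota\delta\sqrt E+\Theta\big)\ge cQ^2-C\widehat E^2-C\sqrt M\,\ell_t .
\]
By parts (b), (c) and (d) of the same lemma, $|\cL y|\le C(WQ+\ell_t)$. Thus
\[
\cL\Big(\frac\sigma2y^2\Big)\ge\sigma\dot y^2-C\sigma U\big(\widehat E^{1/2}Q+\ell_t\big).
\]
Since $\cL Z\le0$, \eqref{key} follows from Young's inequality.
\end{proof}

\begin{lemma}\label{l.dens}
The estimates \eqref{est1} hold.
\end{lemma}

\begin{proof}
Let $\rho^2f$ attain its maximum over $[0,T]\times\Ob$ at $(t_0,x_0)$. For the first estimate we may suppose that this maximum is positive. Set $M=f(t_0,x_0)$ and $\tau=\rho(t_0)/8$. For $|t-t_0|\le2\tau$ we have $f\le2M$ and $\ell_t\le\ell\tau^{-2}$. We assume that
\[
M\ge C_*(1+\ell)\tau^{-2}
\]
and derive a contradiction when $C_*$ is large in terms of the data.

First, there is $\Lambda=\Lambda(a,\theta)$ such that \eqref{str} holds wherever $3M/4\le f\le2M$. If $a=0$ this is clear, because $\chi=\e\le1$ and $\beta=0$. If $a>0$, then $m\ge1$ at such points, so $am^\theta\le f\le(a+1/\theta)m^\theta$ and $\chi$ is comparable to $M$.

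Take $\sigma=20(C_\Lambda+1)$ and $I=(t_0-\tau,t_0+\tau)$, and let $y=u-\inf_{I\times\Ob}u+Nd$ and $U=\sup_{I\times\Ob}y$. Using Lemma \ref{l.osc} with $r$ small, and then taking $C_*$ large, we get $\sigma^2U^2\le M/4$. Consider $Z$ with $\iota=0$ and $\kappa=2M(t-t_0)^2/\tau^2$. Then $Z(t_0,x_0)\ge M$, whereas $Z\le M/4$ at the ends of $I$. So the maximum is attained in $I\times\Ob$, at a point where $f\ge3M/4$. There, $-\dot y\ge(E+M)/2$ by \eqref{ydot}. As $\ell_t\le M$ and $\kappa''\le M^2$, \eqref{key} gives $\sigma/4\le4C_\Lambda+1$, a contradiction.

For the second estimate, let $e(t)=\int_\Omega(Em-\Phi(m))\,dx$. By \eqref{basic}, $\dot E=b\cdot(Df+DV)$, hence $e'=\int_\Omega b\cdot DV\,m\,dx$. From \eqref{act} we get $\int_0^T|e'|\,dt\le C$ and $\int_0^Te\,dt\le C$, so that $e\le C$. Since $\Phi(m)\le mf(m)$, we conclude that $\int_\Omega Em(t)\,dx\le C+\max_{\Ob}f(t,\cdot)$.
\end{proof}

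We turn to part (ii) of the theorem. In the rest of this subsection, constants may also depend on $\e$, $\ell$ and the compact subintervals of $(0,T)$ under consideration. On each such interval, Lemmas \ref{l.dens} and \ref{l.osc} give, after subtracting a constant from $u$,
\begin{equation}\label{loc}
f\le C,\qquad\e\le\chi\le C,\qquad|u|\le C,\qquad\ell_t\le C .
\end{equation}

\begin{lemma}\label{l.speed}
For every compact interval $J\subset(0,T)$ one has $f+c\sqrt E\le C$ in $J\times\Ob$.
\end{lemma}

\begin{proof}
Let $J\subset I=(t_1,t_2)$ with $0<t_1<t_2<T$. By \eqref{loc}, condition \eqref{str} holds throughout $I\times\Ob$ with $M=1$ and a suitable $\Lambda$. We apply Lemma \ref{l.key} with $M=\iota=1$, $\sigma=16(C_\Lambda+1)$, $y=u-\inf_{I\times\Ob}u+Nd$ and
\[
\kappa(t)=\frac1{t-t_1}+\frac1{t_2-t},
\]
so that $\kappa''\le2\kappa^3$. The maximum of $Z$ is attained. It is at least $-C$, because at the midpoint of $I$ we have $m\ge1/|\Omega|$ somewhere. Hence $f\ge-\sqrt E-C$ at the maximum point. By \eqref{ydot}, either $E\le C$ or $-\dot y\ge(E+1)/4$ there. In the latter case \eqref{key} gives $(E+1)^2\le C(E+1)+2\kappa^3$. In both cases $\sqrt E\le C(1+\kappa^{3/4})$, and therefore $\max Z\le C+C\kappa^{3/4}-\kappa\le C$. The conclusion follows because $\kappa$ is bounded on $J$.
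\end{proof}

\begin{lemma}\label{l.pos}
For every compact interval $J\subset(0,T)$ one has $E-f\le C$ in $J\times\Ob$.
\end{lemma}

\begin{proof}
\underline{Step 1.} Let $J'\subset(0,T)$ be a compact interval containing $J$ in its interior. On $J'\times\Ob$, let $|u|\le U$ with $U\ge1$, and set
\[
w=w_0+Nd+C_1,\qquad S=e^{Nd}E,
\]
with $C_1$ so large that $w\ge E$. Lemma \ref{l.speed} implies that $f\le C-c\sqrt w$. Since $\e\log m\le f$, we get $\beta\le Cm^\theta\le Ce^{-c\sqrt w}$, and in particular $\beta\sqrt E\le C/w$. By Lemma \ref{l.id}, \eqref{QW} and \eqref{loc}, wherever $w$ exceeds a suitable constant we have
\begin{equation}\label{three}
|\cL w|\le C\Big(w+\frac{Q^2}w\Big),\qquad|\cL u+2\dot w|+|\cL d|\le CQ,\qquad\cL S\ge cQ^2-CE^2 .
\end{equation}
The last inequality uses the uniform convexity of $S$ in $p$.

Let ${\rm dist}(t,\partial J')^8\,w$ attain its maximum over $J'\times\Ob$ at $(t_0,x_0)$. Set $M=w(t_0,x_0)$ and $\tau={\rm dist}(t_0,\partial J')/20$. On the slab $|t-t_0|\le\tau$ we have $w\le2M$, and so $0\le S/M\le s_*:=2\max e^{Nd}$. It suffices to show that $M\le C\tau^{-8}$. To this end we may assume that $M$ and $M\tau$ are larger than any given constant.

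\smallskip\noindent\underline{Step 2.} Let $\lambda\ge1$ be a constant to be chosen, and put
\[
q(s)=\lambda^{-1}e^{\lambda(s-s_*)},\qquad\Lambda=1+\lambda e^{\lambda s_*}.
\]
On $[0,s_*]$ we have $e^{-\lambda s_*}\le q'\le1$, $q''=\lambda q'$ and $\Lambda\ge1+\lambda/q'$. On the slab define
\begin{gather*}
y=u-\frac{2U(t-t_0)}\tau,\qquad y_\pm=\pm y+Nd,\qquad g_\pm=y_\pm+q\Big(\frac SM\Big),\\
\kappa(t)=16M\Big(\frac{|t-t_0|}\tau-\frac12\Big)_+^3,\qquad Z=w-\kappa(t)+M^{1/4}\big(e^{\Lambda g_+}+e^{\Lambda g_-}\big).
\end{gather*}
The functions $g_\pm$ are bounded, since $|y|\le3U$. For $M$ large, $Z<M\le Z(t_0,x_0)$ at the ends of the slab. Moreover, $BZ<0$ by \eqref{N}. So $Z$ has an interior maximum point, at which $w\ge M/2$. We work at this point.

Since $w=\partial_tu+V+Nd+\text{const}$ and $\chi\ge\e$,
\[
\frac M2\le w\le|\dot y_\pm|+C(1+|Du|^2)+\frac{2U}\tau\le C\big(1+\Gamma(y_\pm)\big)+\frac{2U}\tau .
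\]
Hence $\Gamma(y_\pm)\ge cM$. On the other hand, $\Gamma(y_\pm)\le2\Gamma(g_\pm)+2(q')^2\Gamma(S)/M^2$. It follows that
\[
(\Lambda-1)\Gamma(g_\pm)+\frac{q''}{M^2}\Gamma(S)\ge\frac\lambda{2q'}\Gamma(y_\pm)\ge\frac{c\lambda M}{q'} .
\]
By \eqref{chain}, \eqref{three} and Young's inequality we then have, with $c$ and $C$ independent of $\lambda$,
\begin{align*}
\cL g_\pm+\Lambda\Gamma(g_\pm)&\ge\mp2\dot w+\dot g_\pm^2-CQ+q'\Big(\frac{cQ^2}M-CM\Big)+\frac{c\lambda M}{q'}\\
&\ge\mp2\dot w+\dot g_\pm^2+\frac{cq'Q^2}{2M}+\frac{(c\lambda-C)M}{q'} .
\end{align*}
We fix $\lambda$ such that $c\lambda-C\ge2$. From now on constants may depend on $\lambda$, and we have
\begin{equation}\label{g}
\cL g_\pm+\Lambda\Gamma(g_\pm)\ge\mp2\dot w+\dot g_\pm^2+2M+\frac{cQ^2}M .
\end{equation}

\smallskip\noindent\underline{Step 3.} It remains to control the terms $\mp2\dot w$. Let $h_\pm=M^{1/4}\Lambda e^{\Lambda g_\pm}$; both are comparable to $M^{1/4}$. The difference $h_+-h_-$ has the sign of $y$. Where $\kappa'>0$ we have $t-t_0>\tau/2$, hence $y<0$. Likewise, $y>0$ where $\kappa'<0$. Thus $(h_+-h_-)\kappa'\le0$. The condition $\dot Z=0$ reads $\dot w=\kappa'-h_+\dot g_+-h_-\dot g_-$, and so
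\[
-2(h_+-h_-)\dot w\ge2(h_+-h_-)\sum_\pm h_\pm\dot g_\pm\ge-\sum_\pm h_\pm\big(\dot g_\pm^2+(h_+-h_-)^2\big).
\]
For $M$ large, $(h_+-h_-)^2\le M$. Using \eqref{three} and \eqref{g} we arrive at
\[
0\ge\cL Z=\cL w-\kappa''+\sum_\pm h_\pm\big(\cL g_\pm+\Lambda\Gamma(g_\pm)\big)\ge\big(cM^{1/4}-C\big)\Big(M+\frac{Q^2}M\Big)-\frac{CM}{\tau^2}.
\]
Therefore $M^{1/4}\le C\tau^{-2}$, as required.
\end{proof}

Lemma \ref{l.dens} is part (i) of Theorem \ref{t.est}. By Lemma \ref{l.pos} and \eqref{loc}, $E$ and $|f|$ are locally bounded, and hence so are $Du$, $\log m$ and $\partial_tu=H-f-V$. This is part (ii).

\section{The Mean Field Game system: from classical to mild solutions}
We now restore the nonlocal couplings. We first construct classical solutions of \eqref{mfg}--\eqref{neu}, and then let the local cost vanish.

\subsection{Assumptions}
In addition to (H1), (H2) and \eqref{f}, we assume the following.
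\begin{enumerate}
\item[(D1)] $F(x,m)=\widetilde F\big(x,\int k(x,y)\,m(dy)\big)$, where $k:\R^n\times\R^n\to\R^l$ and $\widetilde F:\R^n\times\R^l\to\R$ are smooth. Without loss of generality, $\widetilde F$ vanishes for large $|x|$.
\item[(D2)] $G:\Ob\times\cP(\Ob)\to\R$ is continuous.
\item[(D3)] $m_0\in\cP(\Ob)$ is the initial value of some admissible pair with finite action.
\end{enumerate}
By Remark \ref{r.fin}, (D3) is no restriction if $a=0$ or $\theta<2/n$. It also holds for every $m_0\in L^{1+\theta}(\Omega)$, as the constant curve shows.

\subsection{Equilibria and classical solutions}
Given $\bar m\in C([0,T];\cP(\Ob))$, we set $V(t,x)=F(x,\bar m(t))$, $g(x)=G(x,\bar m(T))$ and
\[
J^{\bar m}_t(\mu,v)=\cA_{t,T}(\mu,v)+\int g\,d\mu(T).
\]
As in the variational theory of local couplings \cite{CG,BCS}, equilibria are defined by minimization.

\begin{definition}
An admissible pair $(m,b)$ with $m(0)=m_0$ is an equilibrium if it minimizes $J_0^m$ among the admissible pairs starting from $m_0$.
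\end{definition}

\begin{theorem}\label{t.mfg}
Assume (H1), (H2), \eqref{f} and (D1)--(D3). There is an equilibrium $(m,b)$ such that $f(m)\le C\rho(t)^{-2}$. If $\e>0$, this equilibrium has the following properties.
\begin{enumerate}
\item[(i)] The density $m$ is smooth and positive in $(0,T)\times\Ob$. Moreover, $b=-D_pH(x,Du)$ for a function $u\in C^\infty((0,T)\times\Ob)$, and the two equations in \eqref{mfg} and condition \eqref{neu} hold at every point.
\item[(ii)] The terminal condition holds in the following sense: with $g=G(\cdot,m(T))$,
\[
\lim_{t\uparrow T}\int_\Omega(u(t)-g)\,m(t)\,dx=0,\qquad\limsup_{t\uparrow T}\int_\Omega(u(t)-g)\,\psi\,dx\le0\quad\text{for }0\le\psi\in C^\infty(\Ob).
\]
\end{enumerate}
The equilibrium is unique if $F$ and $G$ are monotone, that is, if $\int(F(x,\mu)-F(x,\mu'))\,d(\mu-\mu')\ge0$ for all $\mu,\mu'\in\cP(\Ob)$, and likewise for $G$.
\end{theorem}

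\begin{proof}
\underline{Step 1.} Let $\mathcal T(\bar m)$ be the curve of measures that minimizes $J^{\bar m}_0$ starting from $m_0$. The map $\mathcal T$ is continuous, by compactness and uniqueness of minimizers. By (D3) the minimizers have uniformly bounded action, so they are H\"older continuous with exponent $1/2$ and a fixed constant $C_2$. For $\ell\ge1$, let $\mathcal K_\ell$ be the compact convex set of curves $\bar m$ such that
\[
d_1(\bar m(s),\bar m(t))\le\min\Big\{C_2(t-s)^{1/2},\ \ell\int_s^t\rho^{-2}\,dt'\Big\}\qquad\text{for }s<t .
\]
If $\bar m\in\mathcal K_\ell$, then (V) holds with a fixed $K$ and with $C\ell$ in place of $\ell$. By Theorem \ref{t.min}(i), the speed of $\mathcal T(\bar m)$ is at most $C\ell^{1/2}\rho^{-1}$. Hence $\mathcal T$ maps $\mathcal K_\ell$ into itself when $\ell$ is large, and Schauder's theorem provides an equilibrium. The bound on $f(m)$ is given by Theorem \ref{t.min}(i).

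If $(m,b)$ and $(m',b')$ are distinct equilibria, then $J^m_0(m,b)<J^m_0(m',b')$ and $J^{m'}_0(m',b')<J^{m'}_0(m,b)$. The sum of these inequalities contradicts the monotonicity of $F$ and $G$.

\smallskip\noindent\underline{Step 2.} Let $\e>0$ and let $u$ be given by Theorem \ref{t.min}(ii). We have
\[
\partial_t\int_\Omega k(x,y)\,m(t,y)\,dy=\int_\Omega D_yk(x,y)\,b(t,y)\,m(t,y)\,dy .
\]
So, if $m$ and $b$ are locally of class $C^{j-1,\alpha}$, then $V$ is locally of class $C^{j,\alpha}$. By Proposition \ref{p.reg}(ii), $m$ and $b$ are then locally of class $C^{j,\alpha}$. Assertion (i) follows by induction.

\smallskip\noindent\underline{Step 3.} The function $mf(m)-\Phi(m)$ is integrable on $(0,T)\times\Omega$. By the equality case of \eqref{ver}, we can add a constant to $u$ in such a way that
\begin{equation}\label{norm}
\int_\Omega u(t)\,m(t)\,dx=J^m_t(m,b)+\int_t^T\!\!\int_\Omega\big(mf(m)-\Phi(m)\big)\qquad\text{for }0<t<T .
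\end{equation}
This proves the first part of (ii).

Let now $(\mu,v)$ be admissible on $[t,T]$, with finite action and $\mu(t)\in C^\infty(\Ob)$. Solving a Neumann problem, we find a smooth field $\xi$ with $\dv\xi=m(t)-\mu(t)$ and $\xi\cdot\nu=0$. For small $s>0$ we modify $(m,mb)$ as follows. On $[t/2,t]$ we add $s\big(\omega(\mu(t)-m(t)),\omega'\xi\big)$, where $\omega$ is the affine function of time that goes from $0$ to $1$. On $[t,T]$ we use $(1-s)(m,mb)+s(\mu,\mu v)$.

Along the solution, the derivatives of the integrand of the action with respect to $m$ and $mb$ are $-\partial_tu$ and $-Du$. Hence the first modification changes the cost by $-s\int u(t)(\mu(t)-m(t))\,dx+O(s^2)$. By convexity, the second one increases it by at most $s(J^m_t(\mu,v)-J^m_t(m,b))$. Minimality and \eqref{norm} give
\begin{equation}\label{sub}
\int_\Omega u(t)\,\mu(t)\,dx\le J^m_t(\mu,v)+\int_t^T\!\!\int_\Omega\big(mf(m)-\Phi(m)\big).
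\end{equation}
Taking $v=0$ and $\mu=\psi/\!\int_\Omega\psi$, we obtain the second part of (ii).
\end{proof}

\begin{remark}
For $\e>0$, the integral curves of $b$ stay in $\Ob$ by \eqref{neu}. On every interval $[s,t]\subset(0,T)$ they minimize $\int_s^t(L+f(m)+F)\,dt'+u(t,\gamma(t))$ among the curves $\gamma$ in $\Ob$ with the same initial point, by the first inequality in \eqref{ver}. Thus $b$ is an optimal feedback for the constrained problem of each agent.
\end{remark}

\subsection{The limit of vanishing local cost}
In this subsection $a=0$, and $G$ has the form required of $F$ in (D1). Given $\bar m$, with $V$ and $g$ as above, let
\[
\mathcal J_t^{\bar m}[\gamma]=\int_t^T\big(L(\gamma,\gamma')+V(s,\gamma)\big)\,ds+g(\gamma(T)),
\]
and let $u^{\bar m}(t,x)$ be the minimum of $\mathcal J^{\bar m}_t$ over the curves in $\Ob$ with $\gamma(t)=x$. Following \cite{CC}, a pair $(u,m)$ is a \emph{mild solution} if $u=u^m$, $m(0)=m_0$, and $m$ is the flow of marginals of a probability measure $\eta$ supported on curves with $\mathcal J_0^m[\gamma]=u(0,\gamma(0))$.

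Optimal curves are Lipschitz continuous, uniformly in $\bar m$, $t$ and $x$. Indeed, time reparametrizations respect the constraint, and they give the du Bois-Reymond identity
\[
\frac d{ds}\big(D_vL(\gamma,\gamma')\cdot\gamma'-L(\gamma,\gamma')\big)=DV(s,\gamma)\cdot\gamma' .
\]
Comparison with the constant curve bounds the mean of $|\gamma'|^2$ on $[t,T]$, and the identity then bounds $|\gamma'|$. In particular, $m$ is Lipschitz in time for every mild solution.

Our hypotheses imply those of \cite[Section 4.1]{CCC2}. By Theorem 4.5 and Corollary 4.2 of that paper, for each mild solution there is a bounded continuous field $\cV:(0,T)\times\Ob\to\R^n$ such that
\begin{equation}\label{ccc}
\gamma'(t)=\cV(t,\gamma(t))\qquad\text{for all }t\in(0,T)\text{ and }\eta\text{-a.e.\ }\gamma .
\end{equation}
On the support of $m(t)$ one has $\cV=-D_pH(x,p)$. Here $p=Du(t,x)$ if $x\in\Omega$, while for $x\in\partial\Omega$ the vector $p$ is the element of the superdifferential $D^+_xu(t,x)$ for which $D_pH(x,p)\cdot\nu=0$.

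\begin{theorem}\label{t.lim}
Assume (H1) and (H2), let $a=0$, let $F$ and $G$ be as in (D1), and let $m_0\in\cP(\Ob)$. For $0<\e\le1/2$, let $(u_\e,m_\e)$ be a classical solution given by Theorem \ref{t.mfg}. Every sequence $\e\to0$ has a subsequence for which there is a mild solution $(u,m)$ such that:
\begin{enumerate}
\item[(i)] $m_\e\to m$ in $C([0,T];\cP(\Ob))$;
\item[(ii)] $\displaystyle\int_0^T\!\!\int_\Omega|D_pH(x,Du_\e)+\cV|^2\,m_\e\,dx\,dt\to0$;
\item[(iii)] $\displaystyle\sup_{0<t<T}\int_\Omega|u_\e(t)-u(t)|\,m_\e(t)\,dx\to0$.
\end{enumerate}
Moreover, for all $\e\in(0,1/2]$ and $t\in(0,T)$,
\begin{equation}\label{rate}
\int_\Omega|u_\e(t)-u^{m_\e}(t)|\,m_\e(t)\,dx\le C\e|\log\e| .
\end{equation}
\end{theorem}

\begin{proof}
Write $b_\e=-D_pH(x,Du_\e)$, and let $\widehat J^{\bar m}_t$ be the functional $J^{\bar m}_t$ without the term containing $\Phi$. Since $\Phi\ge-\e$, the superposition principle gives
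\begin{equation}\label{low}
J^{\bar m}_t(\mu,v)+C\e\ge\widehat J^{\bar m}_t(\mu,v)\ge\int u^{\bar m}(t)\,d\mu(t)
\end{equation}
for every admissible pair. Conversely, let $\gamma$ be a random optimal curve for $\mathcal J^{\bar m}_t$, and spread it with radius $r(s)=r_0\min\{\e,s-t+\varsigma\}$, where $\varsigma\ge0$. The speeds remain bounded, the curve changes by $O(\e)$ uniformly, and its derivative changes by $O(\e)$ in $L^1$. The integral of $\Phi$ is at most $C\e\int_t^T(1+|\log r|)\,ds$. So the resulting pair satisfies
\begin{equation}\label{up}
J^{\bar m}_t(\mu,v)\le\mathbb E\,u^{\bar m}(t,\gamma(t))+C\e|\log\e| .
\end{equation}

Apply \eqref{up} to one optimal curve starting from $(t,x)$, with $\bar m=m_\e$ and $\varsigma>0$. Insert the result in \eqref{sub}, where $mf(m)-\Phi(m)=\e m$, and let $\varsigma\to0$. We obtain $u_\e\le u^{m_\e}+C\e|\log\e|$ in $(0,T)\times\Ob$. On the other hand, $\int(u_\e(t)-u^{m_\e}(t))\,m_\e(t)\,dx\ge-C\e$ by \eqref{norm} and \eqref{low}. These two facts prove \eqref{rate}.

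Next, apply \eqref{up} with $t=\varsigma=0$ to a measurable selection of optimal curves with initial law $m_0$. The minimality of $(m_\e,b_\e)$ and \eqref{low} give
\begin{equation}\label{val}
0\le\widehat J^{m_\e}_0(m_\e,b_\e)-\int u^{m_\e}(0)\,dm_0\le C\e|\log\e| .
\end{equation}
Along a subsequence, therefore, $m_\e\to m$ uniformly and $b_\e m_\e\to bm$ weakly, for some admissible pair $(m,b)$. Then $u^{m_\e}\to u:=u^m$ uniformly, and (iii) follows from \eqref{rate}. By \eqref{val}, lower semicontinuity and \eqref{low},
\begin{equation}\label{conv}
\widehat J_0^m(m,b)=\int u(0)\,dm_0,\qquad\int_0^T\!\!\int L(x,b_\e)\,dm_\e\,dt\to\int_0^T\!\!\int L(x,b)\,dm\,dt .
\end{equation}
Let $\eta$ be a measure on integral curves of $b$ with marginals $m(t)$. By the first relation in \eqref{conv}, $\eta$-a.e.\ curve is optimal. The set of optimal curves is closed, so $(u,m)$ is a mild solution. By \eqref{ccc}, $b=\cV$ almost everywhere with respect to $dm\,dt$.

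Finally, the uniform convexity of $L$ gives
\[
c|b_\e-\cV|^2\le L(x,b_\e)-L(x,\cV)-D_vL(x,\cV)\cdot(b_\e-\cV).
\]
We integrate against $m_\e\,dx\,dt$. Since $\cV$ is bounded and continuous up to $\partial\Omega$, the weak convergences and \eqref{conv} show that the right-hand side tends to zero. This proves (ii).
\end{proof}

\section{Appendix: proof of Lemma \ref{l.per}}
Let $\mathbb T=\R/2T\mathbb Z$. We look for a solution of \eqref{sys} of the form $u=v+\bar ct$, where $\bar c\in\R$ and $v\in C^{2,\alpha}(\mathbb T\times\Ob)$ has zero mean, with $\alpha\in(0,1)$ fixed. Such a solution is smooth by Proposition \ref{p.reg}(ii). For every periodic pair, the left-hand side of \eqref{ver} on $[0,2T]$ equals $-2T\bar c$. Hence $(m,b)$ is the periodic minimizer, and it only remains to prove existence.

For $s\in[0,1]$, replace $H$ with $sH+(1-s)|p|^2/2$ and $V$ with $sV$. Conditions (H1) and (H2) hold uniformly in $s$. Let $\Sigma$ be the set of those $s$ for which a solution exists. Then $0\in\Sigma$, with $v=0$, $m=1/|\Omega|$ and $\bar c=-f(1/|\Omega|)$.

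The set $\Sigma$ is closed. Indeed, comparison with the uniform distribution at rest bounds the action of every solution. Theorem \ref{t.est}, applied on all time intervals of length $T$, then bounds $\partial_tu$ and $Du$ uniformly in $s$. This also bounds $\bar c$, which is the mean of $\partial_tu$. By Proposition \ref{p.reg}, all the derivatives of $v$ are uniformly bounded.

To see that $\Sigma$ is open, define $m$ and $b$ in terms of $(s,v,\bar c)$ as in \eqref{sys}, and consider the smooth map
\[
(s,v,\bar c)\longmapsto\Big(\partial_tm+\dv(mb),\ \ mb\cdot\nu,\ \ \int_{\mathbb T\times\Omega}m-2T\Big).
\]
Its zeros are the solutions we seek. It takes values in the space of triples $(g_1,g_2,g_3)$ in $C^\alpha(\mathbb T\times\Ob)\times C^{1,\alpha}(\mathbb T\times\partial\Omega)\times\R$ such that $g_1$ and $g_2$ have the same integral. Its derivative with respect to $(v,\bar c)$ is the linear conormal problem associated with the integral of the quadratic form \eqref{form}, evaluated at $(\partial_tw,Dw)$ for $w=\tilde v+\tilde ct$. This integral is at least
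\[
c\int_{\mathbb T\times\Omega}\big((\partial_t\tilde v+\tilde c)^2+|D\tilde v|^2\big)=c\int_{\mathbb T\times\Omega}\big((\partial_t\tilde v)^2+\tilde c^2+|D\tilde v|^2\big).
\]
It is thus coercive on the pairs $(\tilde v,\tilde c)\in H^1(\mathbb T\times\Omega)\times\R$ in which $\tilde v$ has zero mean. By the Lax--Milgram lemma and linear Schauder theory, the derivative is an isomorphism. The implicit function theorem shows that $\Sigma$ is open, and so $1\in\Sigma$.\qed

\end{document}
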